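# Exact Stein pairs for Hoeffding's statistic under the Ewens distribution, and the optimal size of their moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=\sum_i a_{i,\pi(i)}$, where $\pi\in\mathcal S_n$ has the Ewens distribution with parameter $\theta>0$. The exchangeable pair used so far for $Y$ satisfies Stein's linearity condition only up to a remainder, which then enters the concentration bounds. We show that the remainder can be removed for all arrays at once, and that the number of values of $\pi$ the pair must be allowed to change is of exact order $\min\{n,1+\theta/n\}$. Four values suffice when $\theta\le1$, and five when $n\ge C(1+\theta)^2$ for an absolute constant $C$. If at most $k$ values may change, where $2\le k<n/2$ and $\theta\ge2kn$, the best worst-case bound on the normalized remainder has order $nM/k$, where $M$ is the largest absolute centered entry. As an application we obtain a matrix Bernstein inequality whose constants are absolute for $\theta\le n$.

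## 1 Introduction

Exchangeable pairs are a basic tool of Stein's method (Stein (1986), Chen et al. (2011)). A pair satisfying a linear regression condition gives a construction of the zero bias distribution (Goldstein and Reinert (1997)). It also gives concentration inequalities for scalars (Chatterjee (2007)) and for matrices (Mackey et al. (2014)).

A standard example is the statistic of Hoeffding (1951),
$$Y=Y(\pi)=\sum_{i=1}^n a_{i,\pi(i)}.$$
For uniform $\pi$, multiplication by a random transposition gives exact linearity. For laws constant on cycle type, Goldstein (2005) used conjugation by a random transposition. This is exact when the array is symmetric and there are no fixed points, and Goldstein and Işlak (2014) derived tail bounds from it.

The distribution of Ewens (1972) gives $\pi$ probability proportional to $\theta^{\#(\pi)}$, where $\#(\pi)$ is the number of cycles, and it allows fixed points. Wiroonsri (2017, 2022) kept the conjugation pair and admitted a remainder, as in Rinott and Rotar (1997):
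$$\mathbb E[Y''-Y'\mid Y']=-\lambda(Y'-\mathbb EY)+R,\qquad 0<\lambda<1.\tag{1}$$
The tail bounds of Wiroonsri (2022) are shifted by $B_1=\operatorname{ess\,sup}|R|/\lambda$, and their variance term is increased by $B_2=|\operatorname{Cov}(Y',R)|/\lambda$. Write $M=\max_{i,j}|a_{i,j}-\mathbb EY/n|$. Without an extra negative correlation hypothesis, the estimate given there is $B_1\le(6n+4.8\theta)M$. This exceeds the trivial bound $nM$ on $|Y-\mathbb EY|$. Remark 1.3 of that paper points out that the bounds are only useful if a pair with small enough $B_1$ can be found.

In this work we determine how far a better pair can reduce the remainder. An exchangeable pair $(\pi',\pi'')$ of Ewens permutations is *$k$-local* if $\pi'$ and $\pi''$ always differ in at most $k$ positions. It is *exact* if there is $\lambda\in(0,1)$ such that, with $Y'=Y(\pi')$ and $Y''=Y(\pi'')$,
$$\mathbb E[Y''-Y'\mid\pi']=-\lambda(Y'-\mathbb EY)\quad\text{for every real array }(a_{i,j}).\tag{2}$$
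An exact pair has $B_1=B_2=0$. Let $k_n(\theta)$ be the least $k$ for which a $k$-local exact pair exists. Resampling the whole permutation with probability $1/2$ shows that $k_n(\theta)\le n$.

**Theorem 1.1.** *There is an absolute constant $C$ such that the following hold for all $n\ge2$ and $\theta>0$.*

*(a) We have*
$$\min\Big\{n,\ 2+\frac{2(\theta-1)}n\Big\}\le k_n(\theta)\le\min\Big\{n,\ C\Big(1+\frac\theta n\Big)\Big\}.$$

*(b) If $\theta\le1$, then $k_n(\theta)\le4$. If $n\ge C(1+\theta)^2$, then $k_n(\theta)\le5$. If $n\ge3$ and $\theta\ne1$, then $k_n(\theta)\ge3$.*

Thus exact pairs with moves of bounded size exist if and only if $\theta=O(n)$.

**Remark 1.2.**

1. An exact pair must change the cycle type. If a pair preserves it and the array is the identity matrix, then $Y''=Y'$ and $B_1=\max|Y-\mathbb EY|\ge n/2\ge nM/2$. So the order $nM$ in Wiroonsri's estimate cannot be improved for the pair used there.
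2. Theorem 2.2 finds the optimal order of $B_1$ when $k<n/2$ and $\theta\ge2kn$. Its lower bound holds for a symmetric array, even if the pair is tailored to that array.
3. The lower bounds use an observation of Grover (1992): under an identity such as (2), no local maximum lies below the mean. The effect of step size on Stein's error bounds was studied for other models by Ross (2009).
4. We do not compute $C$, or the exact value of $k_n(\theta)$ for fixed $\theta\ne1$. We also do not construct a bounded zero bias coupling. Our tail bound comes directly from the pair.

Section 2 treats the remainder and concentration. Section 3 gives explicit examples, and Section 4 proves the main theorem.

## 2 Hoeffding's statistic under the Ewens measure

View $\pi$ as the set of edges $i\to\pi(i)$, so that fixed points are loops. A *move* $\pi\to\rho$ *creates* the edges of $\rho$ that are not in $\pi$, and its *size* is their number. Rates $q(\pi,\rho)\ge0$ are *reversible* if $\theta^{\#(\pi)}q(\pi,\rho)=\theta^{\#(\rho)}q(\rho,\pi)$. For $j\ne\pi(i)$, the edge $i\to j$ is created at rate
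$$Q_\pi(i,j)=\sum_{\rho:\,\rho(i)=j}q(\pi,\rho).$$
Put $\theta_{i,i}=\theta$ and $\theta_{i,j}=1$ for $i\neq j$. Recall that $P(\pi(i)=j)=\theta_{i,j}/(n+\theta-1)$. We write $\tau_{i,j}$ for the transposition of $i$ and $j$.

**Lemma 2.1.** *Suppose reversible rates use only moves of size at most $k$, and $Q_\pi(i,j)=\theta_{i,j}$ whenever $j\ne\pi(i)$. Then $k_n(\theta)\le k$.*

*Proof.* For arbitrary rates,
$$\sum_\rho q(\pi,\rho)\big(Y(\rho)-Y(\pi)\big)=(n+\theta-1)\big(\mathbb EY-Y(\pi)\big)+\sum_i\sum_{j\ne\pi(i)}\big(Q_\pi(i,j)-\theta_{i,j}\big)\big(a_{i,j}-a_{i,\pi(i)}\big).\tag{3}$$
For large $\Lambda$, move from $\pi'$ to $\rho$ with probability $q(\pi',\rho)/\Lambda$, and otherwise stay. This pair is exchangeable, and (2) holds with $\lambda=(n+\theta-1)/\Lambda$. $\square$

**Theorem 2.2.** *Let $2\le k<n/2$ and $\theta\ge2kn$, and let $B_1=\operatorname{ess\,sup}|R|/\lambda$ with $R$ as in (1).*

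*(a) There is a symmetric array with $M>0$ such that $B_1\ge nM/(6k)$ for every $k$-local pair and every $\lambda$.*

*(b) There are a $k$-local pair and a $\lambda$ such that $B_1\le9nM/k$ for every array.*

*Proof.* (a) Read indices modulo $n$. Choose $\gamma\in(1/k,1/(k-1))$ and a small $\zeta>0$ with $1,\gamma,\zeta$ rationally independent. Put $a_{i,i}=\gamma$ and $a_{1,2}=a_{2,1}=\zeta$. Let the other entries $a_{i,i\pm1}$ be $0$, and all remaining entries $-1$. Then $M\le2$.

A permutation using no entry $-1$ is either one of the two rotations $i\mapsto i\pm1$ or a product of disjoint transpositions of neighbors. Hence $Y=\zeta$ exactly at the two rotations. Each rotation differs from every other permutation in this list in at least $n/2>k$ positions. So a move of size at most $k$ from a rotation uses an entry $-1$, and leads to $Y\le(k-1)\gamma-1+2\zeta<\zeta$.

By (1), $R/\lambda\le\zeta-\mathbb EY$ on $\{Y'=\zeta\}$. Since
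$$\mathbb EY\ge\frac{n(\theta\gamma-n)}{n+\theta}\ge\frac{2n}{5k},$$
we get $B_1\ge n/(3k)\ge nM/(6k)$ for small $\zeta$.

(b) An *arc* is a string of consecutive points of a cycle. From each cycle longer than $k$, remove each arc of $k-1$ points at rate $\theta/(k-1)$, turning these points into fixed points. Dissolve each cycle of length $2,\dots,k$ into fixed points at rate $\theta$. Give the reverse moves the rates required by reversibility.

Every loop is then created at rate $\theta$. Removals create other edges at total rate at most $n\theta/(k-1)$. Their reverses do so at total rate at most $nk\cdot n^{k-1}\theta^{2-k}/(k-1)\le2n^2$. The reverses of dissolutions contribute at most $\sum_{\ell\ge2}n^\ell\theta^{2-\ell}\le2n^2$. As $\sum_{i\ne j}\theta_{i,j}\le n^2$, identity (3) gives
$$B_1\le\frac{2M}{\theta}\Big(\frac{n\theta}{k-1}+5n^2\Big)\le\frac{9nM}k.\qquad\square$$

The next bound has no shift and needs neither symmetry of the array nor a correlation hypothesis.

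**Theorem 2.3.** *Let $A_{i,j}$ be Hermitian $d\times d$ matrices, not all zero, with $\|A_{i,j}\|\le M$. Let $\pi$ have the Ewens distribution, and put $Y=\sum_iA_{i,\pi(i)}$, $W=\sum_iA_{i,\pi(i)}^2$, $v=\|\mathbb EW\|$ and $k=k_n(\theta)$. Then for $t\ge0$,*
$$P\big(\lambda_{\max}(Y-\mathbb EY)\ge t\big)\le d\exp\Big(-\frac{t^2}{6kv+2\sqrt2\,kMt}\Big).$$

For $\theta=1$ we have $k=2$, and this is Corollary 10.3 of Mackey et al. (2014), whose argument we follow. See Cheng and Barber (2026) for more on the uniform case. Scalar deviation inequalities under the Ewens measure were also obtained by Samson (2017), using transport methods. Note that $v$ is a second moment parameter, not the variance.

*Proof.* For a centered statistic $X$ of this form and an exact pair, let $\Delta_X=\mathbb E[(X''-X')^2\mid\pi']/(2\lambda)$. Write $\overline{\operatorname{tr}}$ for the normalized trace. We use two results of Mackey et al. (2014).

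- Lemma 4.3: if $\Delta_X\preceq bX+wI$ with $b,w\ge0$, then $\log\mathbb E\,\overline{\operatorname{tr}}\,e^{sX}\le ws^2/(2(1-bs))$ for $0\le s<1/b$.
- Theorem 5.1: if $\psi>0$ and $r(\psi)=\psi^{-1}\log\mathbb E\,\overline{\operatorname{tr}}\,e^{\psi\Delta_X}$, then $P(\lambda_{\max}(X)\ge t)\le d\exp\big(-t^2/(2r(\psi)+2t/\sqrt\psi)\big)$.

Take a $k$-local exact pair. By (2), $P(\pi''(i)=j\mid\pi')=\lambda P(\pi(i)=j)$ for $j\ne\pi'(i)$. The difference $Y''-Y'$ has at most $2k$ terms, so operator convexity of the square gives
$$\Delta_{Y-\mathbb EY}\preceq k(W+\mathbb EW)\preceq k(W-\mathbb EW)+2kvI.$$
In the same way, $\Delta_{W-\mathbb EW}\preceq kM^2(W-\mathbb EW)+2kM^2vI$. The first result gives $\log\mathbb E\,\overline{\operatorname{tr}}\,e^{s(W-\mathbb EW)}\le vs$ at $s=1/(2kM^2)$. By monotonicity of the trace exponential, $r(s/k)\le3kv$ for $X=Y-\mathbb EY$. The second result completes the proof. $\square$

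## 3 Explicit examples

### 3.1 A single cycle

In a cycle of length $\ell\ge3$, the edge $i\to j$ has *span* $d\in\{1,\dots,\ell\}$ if $i=\pi^{d-1}(j)$. The edges that are neither loops nor already present have spans in $I=\{2,\dots,\ell-1\}$.

**Lemma 3.1.** *There is an absolute $\varepsilon\in(0,1/20]$ with the following property. For every $\ell\ge3$ and every $f:I\to[1-\varepsilon,1]$, there are symmetric rates on the cyclic permutations of $\ell$ points that create each edge of span $d$ at rate $f(d)$. The moves have size at most $5$, and at most $4$ if $f\equiv1$.*

*Proof.* Cut the cycle into $j\ge3$ consecutive arcs of lengths $n_1,\dots,n_j$. Reverse the cyclic order of the arcs, keeping the direction within each arc. For $j=3,4$ these are familiar moves for the traveling salesman problem (see Lin and Kernighan (1973)).

The new edges have spans $n_t+n_{t+1}$, with indices modulo $j$. The inverse move uses $(n_j,\dots,n_1)$ and has the same spans. Run both at rate $1/2$ from every starting point. These rates are symmetric, and their creation rates form the vector $\sum_te_{n_t+n_{t+1}}\in\mathbb R^I$. Here $e_d$ is a unit vector, subscripts are read modulo $\ell$, and $e_0=e_1=0$.

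The following vectors are therefore available.

1. For $2\le d\le\ell-2$, the lengths $(1,d-1,1,\ell-d-1)$ give $2(e_d+e_{-d})$.
2. For $d_1,d_2,d_3\in I$ with sum $2\ell$, the lengths $\ell-d_i$ give $e_{d_1}+e_{d_2}+e_{d_3}$.
3. For $d_1,d_2,d_3\in I$ with sum $\ell$ and $d_2\le d_3$, the lengths $(d_3-d_2+1,\,d_2,\,d_1-1,\,1,\,d_2-1)$ give $e_{d_1}+e_{d_2}+e_{d_3}$ plus the extra pair $e_{d_3+1}+e_{-d_3-1}$.

For $d\in I$, sum $e_d+e_b+e_{-d-b}$ over the $N_d\ge\ell-4$ values of $b$ for which $b$ and $-d-b$ lie in $I$ modulo $\ell$. The sum is
$$v_d=N_de_d+2(\mathbf 1-e_{-d}-e_{-d-1}).$$
The vector $v_{-1}=(\ell-2)e_{-1}+2\cdot\mathbf 1$ uses only triples with sum $2\ell$. Hence the case $f\equiv1$ follows from
$$\mathbf 1=\frac1\ell v_{-1}+\frac{\ell-2}{\ell}\sum_{d=2}^{\ell-2}e_d.\tag{4}$$

The pairs and triples in (4) span $\mathbb R^I$. Indeed, suppose a linear functional vanishes on all of them, and let $G(s)$ be its value at $e_{-s}$. The triples with $2\le b\le\ell-2$, together with the pairs, give $G(b)=G(b-1)+G(1)$. The triple with $b=\ell-1$ then gives $\ell G(1)=0$, so the functional is zero. Their coefficients in (4) are positive, so $\mathbf 1$ is interior to the cone they generate. This settles the finitely many $\ell<16$.

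For $\ell\ge16$, solve
$$N_dx_d-2x_{-d}-2x_{-d-1}=f(d)-(1-\varepsilon)\quad(d\in I),\qquad x_0=x_1=0.$$
Iteration gives a solution with $0\le x_d\le\varepsilon/(\ell-8)\le2\varepsilon/\ell$. Use each triple of $v_d$ with weight $x_d$. The triples containing a given span have total weight at most $6\varepsilon$. So the extra pairs add a vector $z$, supported on $\{2,\dots,\ell-2\}$, with $0\le z(d)=z(-d)\le12\varepsilon$.

It remains to produce $\gamma\mathbf 1-z$, where $\gamma=1-\varepsilon-2\sum_dx_d\ge1-5\varepsilon$. This is possible by (4), because $\gamma(\ell-2)/\ell\ge12\varepsilon$. $\square$

### 3.2 The case $\theta\le1$

Move from $\pi$ to $\pi\tau_{i,i'}$ at rate $\theta$ if $i$ and $i'$ lie in the same cycle, and at rate $1$ otherwise. This is the reversible Metropolis chain of Diaconis and Hanlon (1992). It creates loops and edges within a cycle at rate $\theta$, and all other edges at rate $1$.

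In every cycle of length at least three, add the moves in (4) with their rates multiplied by $1-\theta$. Lemma 2.1 then gives $k_n(\theta)\le4$.

## 4 Proof of the main result

### 4.1 The lower bounds

Clearly $k_n(\theta)\ge2$. Suppose a $k$-local exact pair exists with $2\le k<n$. Let $\pi_0(i)=i+1$ modulo $n$, and define
$$a_{i,i+1+s}=\begin{cases}-s,&-1\le s\le k-1,\\-(k-2)/2,&k\le s\le n-2.\end{cases}$$
Then $Y(\pi_0)=0$. Let $\rho$ differ from $\pi_0$ in at most $k$ positions, and write $\rho(i)=i+1+s_i$ with $-1\le s_i\le n-2$. The sum $\sum_is_i$ is a multiple of $n$. We claim that $Y(\rho)\le0$.

- If no $s_i$ is at least $k$, then $\sum s_i\ge-k>-n$. Hence $Y(\rho)=-\sum s_i\le0$.
- If exactly one is, then $\sum s_i\ge1$, and so $\sum s_i\ge n$. The other $s_i$ therefore have positive sum, and $Y(\rho)\le0$.
- If at least two are, they contribute at most $-(k-2)$. The other positions contribute at most $k-2$.

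Applying (2) at $\pi_0$ gives $\mathbb EY\le0$. On the other hand,
$$\frac{n+\theta-1}{n}\,\mathbb EY=\theta-\binom k2-\frac{(n-1-k)(k-2)}2=\theta-1-\frac{n(k-2)}2.$$
This proves the lower bound in (a).

If $n\ge3$ and $k=2$, the edges $2\to2$ and $1\to3$ can be created from $\pi_0$ only by one and the same move. By (2), the probabilities of creating them have ratio $\theta$. Hence $\theta=1$.

### 4.2 A completion lemma

From now on, $c=c(\pi)$ is the number of fixed points. The other $m=n-c$ points are *moving*, and *cycle* means a cycle of length at least two.

An edge created from $\pi$ is either a loop or has type MM, MF, FM or FF, according to whether its two ends are moving or fixed in $\pi$. Every move creates equally many MF and FM edges, so
$$c(\pi)-c(\rho)=\#\mathrm{MF}+\#\mathrm{FF}-\#\mathrm{loops}.\tag{5}$$

Rates are *invariant* if they are unchanged by simultaneous conjugation. For invariant rates and a cycle $\Gamma$ of $\pi$, define:

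- $L_\Gamma$, the rate at which a given point of $\Gamma$ becomes fixed;
- $H_\Gamma$, the total creation rate of MF and FM edges with an end in $\Gamma$, divided by $2|\Gamma|$.

Our targets are $L_\Gamma=\theta$ and $H_\Gamma=c$.

**Lemma 4.1.** *Let reversible invariant rates use moves of size at most $k$. Suppose that at every $\pi$ there is $T\in[0,c]$ such that the following hold.*

*(i) $\sum_\rho q(\pi,\rho)(c(\rho)-c)=m\theta-c(n-1)$.*

*(ii) Every MM edge is created at rate at most $\varepsilon/2$.*

*(iii) $c-H_\Gamma\ge T/2$ for every cycle $\Gamma$.*

*(iv) $(\theta-L_\Gamma)-(c-H_\Gamma)=\alpha_\Gamma+\beta_\Gamma$, where both terms depend only on the cycle type and $|\Gamma|$, and*
$$0\le\alpha_\Gamma\le\frac T4\,\mathbf 1\{|\Gamma|\ge3,\ c\ge2\},\qquad\sum_\Gamma|\Gamma|\beta_\Gamma=0,\qquad|\beta_\Gamma|\le\frac{\varepsilon}{100}\cdot\frac{mT}{n}.$$

*Then $k_n(\theta)\le\max\{k,6\}$. If $\beta$ always vanishes, then $k_n(\theta)\le\max\{k,5\}$.*

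*Proof.* We add moves that preserve the cycle type. Each has the same rate as its inverse, so reversibility and (i) persist.

*Step 1.* Let $\beta^*=\max_\Gamma|\beta_\Gamma|$. Put $\chi_\Gamma=1$ if $|\Gamma|=2$ and $\chi_\Gamma=1/2$ otherwise, and let $\gamma_\Gamma=(\beta_\Gamma+\beta^*)/\chi_\Gamma$. For each $v\in\Gamma$ and each moving $x\notin\Gamma$, at rate $\gamma_\Gamma/m$, choose a uniform fixed point $y$ and conjugate by $\tau_{v,y}\tau_{\pi^{-1}(v),x}$.

This move has size at most six and creates a loop at $v$. Of the two new edges at $y$, a fraction $\chi_\Gamma$ have their other end at $x$, and the rest have it in $\Gamma$. Hence $L_\Gamma-H_\Gamma$ increases by
$$\chi_\Gamma\gamma_\Gamma-\frac1m\sum_{\Gamma'}|\Gamma'|\chi_{\Gamma'}\gamma_{\Gamma'}=\beta_\Gamma.$$
Also $H_\Gamma$ increases by at most $3\beta^*\le T/4$. Each MM rate increases by at most $12\beta^*/m\le\varepsilon/2$.

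*Step 2.* Let $j\in\{1,2\}$ with $j<|\Gamma|$. Swapping each arc of $j$ points of $\Gamma$ with $j$ random fixed points, at rate $\gamma$ per arc, adds $(j\gamma,\gamma)$ to $(L_\Gamma,H_\Gamma)$. Such a move has size $2j+1$ and creates no MM edge.

Use $j=2$ with $\gamma=\alpha_\Gamma$. After this, $\theta-L_\Gamma=c-H_\Gamma\ge0$. Then use $j=1$ to reach $L_\Gamma=\theta$ and $H_\Gamma=c$. By (i) and (5), FF edges are now created at total rate $c(c-1)$. By invariance, each has rate one.

*Step 3.* Average $q(\pi,\rho)$ with $q(\pi^{-1},\rho^{-1})$. The inverse $\pi^{-1}$ is conjugate to $\pi$ by a permutation that preserves every cycle as a set. So now $Q_\pi(i,j)=Q_\pi(j,i)$ whenever $i$ and $j$ are not in one cycle. In particular, all MF and FM edges have rate one.

By invariance, all edges between two given cycles have a common rate $Q\le\varepsilon$. Conjugating by each transposition between these cycles at rate $(1-Q)/2$ raises this rate to one and creates no other edges. Within a cycle, the rate depends only on the span and is at most $\varepsilon$. Lemma 3.1 raises it to one, and Lemma 2.1 applies. $\square$

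### 4.3 Basic moves

Let $p_c=\theta^c/c!$. Suppose integer intervals $[a,b]$ with $0\le a<b$, called *windows*, have weights $w(a,b)\ge0$ satisfying
$$\sum_{a\le c<b}w(a,b)=\theta p_c\qquad(c\ge0).\tag{6}$$
Taking $w=0$ when $a<0$, define for $s\ge1$ and $\ell\ge2$
$$u_s(c)=\frac{w(c,c+s)}{p_c},\qquad d_s(c)=\frac{w(c-s,c)}{p_c},\qquad g_\ell(c)=\frac{\theta}{p_c}\sum_{b\ge c-1}w(c-\ell,b).$$
Put $U=\sum_su_s$, $D=\sum_sd_s$ and $T(c)=p_c^{-1}\sum_{a<c<b}w(a,b)$. Applying (6) at $c$, $c-1$ and $c-2$ gives
$$\theta-U=c-D=T\ge0,\qquad\sum_\ell g_\ell=c(c-1).\tag{7}$$

There are two kinds of *forward* moves. In both, the $y_i$ are distinct fixed points chosen uniformly.

- *Growth.* For each moving point $h$, at rate $d_s(c)/s$, replace $h$ in its cycle by the arc $y_1,h,y_2,\dots,y_s$.
- *Birth.* At total rate $g_\ell(c)/\ell$, form the cycle $(y_1\,\cdots\,y_\ell)$.

The displayed list of points is the *block* of the move. The *step* is the decrease in $c$. The permutation before the move is its *top*, and the one after is its *bottom*.

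The *backward* moves are the reverses, with rates determined by reversibility. From a permutation with $c$ fixed points, each arc of $s+1$ points in a cycle of length at least $s+2$ is reduced to its second point at rate $u_s(c)/s$. Each cycle of length $\ell$ is dissolved at rate $\sum_{s\ge\ell-1}u_s(c)$.

Every moving point thus becomes fixed at rate $U$. By (7), the drift of $c$ is $mU-mD-c(c-1)=m\theta-c(n-1)$, which is condition (i).

We will *relabel* these moves. To a move $\omega$, marked with its block, attach a random involution $\iota$ whose law $P_\omega$ is given by a conjugation invariant rule. The relabeled forward move goes from the top of $\omega$ to the bottom of the conjugate move $\iota\omega$. The relabeled backward move goes from the bottom of $\omega$ to the top of $\iota\omega$. Invariance gives $P_{\iota\omega}(\iota)=P_\omega(\iota)$. Hence relabeling preserves reversibility, invariance and (i).

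### 4.4 Choice of the windows

Choose absolute constants in the following order, each in terms of those before it: $\delta$ small, an integer $r_0$ large, $\kappa$ small, $K$ large, and $K'$ large. Constants in $O(\cdot)$ do not depend on these. There are two cases:

- **Case A:** $\theta\le\kappa n$, and we put $r=r_0$.
- **Case B:** $\theta>\kappa n$, and we put $r=\lceil K(1+\theta/n)\rceil$.

Since $k_n(\theta)\le n$, it suffices to prove $k_n(\theta)=O(r)$ when $n\ge K'r$.

**Case A.** Let $s(b)$ equal $1$ for $b\le\delta n/2$, equal $2$ for $\delta n/2<b\le\delta n$, and equal $r$ for $b>\delta n$. Let $V_b$ be the set of $x$ whose orbit under $x\mapsto x-s(x)$ contains $b$. Use only the windows $[b-s(b),b]$, with
$$w(b-s(b),b)=\sum_{x\in V_b}(x-\theta)p_x.\tag{8}$$
Then (6) follows from $\sum_{x>c}(x-\theta)p_x=\theta p_c$. The weight is clearly nonnegative if $b\ge\theta$. If $b<\theta$, then $V_b$ consists of all $x\geq b$ and the weight is $\theta p_{b-1}$.

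A window starting at $c>\delta n/2$ has length at least two, so $p_cU(c)\le\theta p_{c+1}$. Therefore
$$U(c)\le\theta^2/c\quad\text{and}\quad T(c)\ge\theta/2\qquad(c>\delta n/2).\tag{9}$$

**Case B.** For $0<y<\max_c\theta p_c$, the set $\{c:\theta p_c>y\}$ has the form $\{a,\dots,b-1\}$ with $a\le\theta<b$. Cut $[a,b]$ at those integers of $[a+r,b-r]$ that lie in a uniformly random residue class modulo $r$. The weight of a window is the integral over $y$ of the probability that it is one of the pieces. Then (6) holds, and all windows are shorter than $3r$.

The values of $y$ with $a=c$ have measure $(\theta-c)_+p_c$, and those with $b=c$ have measure $(c-\theta)_+p_c$. A cut at $c$ requires $y<\theta\min\{p_{c-r},p_c\}$. Hence
$$U=(\theta-c)_++t,\qquad D=(c-\theta)_++t,\qquad0\le t(c)\le\frac\theta r\min\{1,(c/\theta)^r\}.\tag{10}$$
In particular, $T\ge\min\{c,\theta\}/2$ and $D\le c^2/\theta$. Also $D(c)=0$ for $c<r$. A piece shorter than $r$ is a whole interval $[a,b]$, and so has both ends within $r$ of $\theta$. This gives
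$$\sum_{s<r}u_s\le r,\qquad\sum_{s<r}d_s\le r.\tag{11}$$

Put $S=\sum_s(u_s+d_s)/s$. For $c\le n$ we have $S\le\theta+\delta n+n/r$ in Case A, and $S\le(\theta+n)/r+2r$ in Case B. Consequently,
$$S\le3\delta n\ \text{ always},\qquad S\le T/2\ \text{ in Case B when }c\ge n/2.\tag{12}$$

### 4.5 Modifying the moves

The basic moves have two defects. A backward growth closes its gap with particular MM edges, whose rates may be far above one. Long growths also create too many FF edges.

To repair the first defect, call a permutation *sparse* if $m<n/10$, and modify every growth as follows.

**(R1)** If the top is not sparse, relabel by $\tau_{h,x}$, with $x$ uniform among the other moving points of the top.

**(R2)** If the top is sparse in Case B, relabel by $\tau_{h,x}$, with $x$ uniform among the fixed points of the bottom.

**(R3)** If the top is sparse in Case A, merge the growth with a following birth of step $r+1$. Relabel the compound move by $\tau_{h,x}$, with $x$ uniform in the new cycle.

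The rates in (R3) are defined as follows. The *flow* of a move is its step times $\theta^{\#(\pi)}$ times its rate from $\pi$. It is the same in both directions. For each growth $\pi_0\to\pi_1$ in question, divide its flow equally among the births $\pi_1\to\pi_2$ of step $r+1$. Subtract each share from both the growth and the birth, and assign it to the compound move $\pi_0\to\pi_2$. This removes the growth. It preserves the net flow at every permutation, and hence preserves (i).

To check that the birth rates stay nonnegative, let $c_1=c(\pi_1)\ge0.9n-r$. Then
$$g_{r+1}(c_1)\ge c_1D(c_1-1)\ge c_1(c_1-1-\theta)\ge n^2/2.$$
At most $m(\pi_1)$ of the growths end at $\pi_1$. Each takes a fraction $u_r(c_1)/g_{r+1}(c_1)\le2\theta/n^2$ of the flow of these births. It follows that
$$\begin{gathered}\text{these birth rates fall by a fraction at most }2m(\pi_1)\theta/n^2<1,\\\text{each pair of an arc and a cycle has backward compound rate at most }2\theta^2/n^2.\end{gathered}\tag{13}$$

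To repair the second defect, we add *exchanges* to the relabeling of births and of (R1) growths. We do so only when the bottom has a fixed point, and never for compound moves.

- In a birth, let $j=\min\{\lfloor\ell/2\rfloor,m\}$, with $m$ evaluated at the top. The exchanged points are $y_2,y_4,\dots,y_{2j}$.
- In an (R1) growth, let $j=\lfloor s/2\rfloor-1$. The exchanged points are $y_3,y_5,\dots,y_{2j+1}$.

An exchange transposes these points with $j$ distinct uniform moving points of the top, other than $h$ and $x$. These moving points, and $x$ in (R1), are called *partners*. For a move of step $\nu$ with $j\ge1$, perform the exchange with probability $\min\{1,\phi\nu/j\}$. Here $\phi\ge0$ depends on the cycle type of the top and is chosen next.

Let $G$ be the sum of rate times step over the births from $\pi$, after the reduction in (R3). Let $F(\phi)$ be the total rate at which forward moves from $\pi$ create FF edges.

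**Lemma 4.2.** *The equation $F(\phi)=G$ has a least solution $\phi\ge0$. It is zero if $mD=0$, and in Case A if $c\le\delta n$. Otherwise $\phi\le3mD/c^2$.*

*Proof.* Growths and compound moves have total rate times step equal to $mD$. Without exchanges, each creates at most as many FF edges as its step, and an (R1) growth creates $(s-2)_+$. Thus $G\le F(0)\le G+mD$, with $F(0)=G$ in the two special cases. Since $F$ is continuous, in the remaining cases it suffices to find $\phi_0\le3mD/c^2$ with $F(\phi_0)\le G$.

In these cases $D/c^2\le1/(\kappa n)$. Moreover, the births that permit exchanges contribute at least $c^2/2$ to $G$. In Case A this follows from $G\ge c(c-1)-\theta n$ and $c>\delta n$. In Case B we have $c\ge r$, and the only excluded births have $\ell=c\le3r$. They contribute $g_c(c)\le c!\,\theta^{2-c}\le c^2(c/\theta)^{c-2}$, which is at most $c^2/4$.

An exchange removes $2j$ FF edges from the block. It adds one for each edge of $\pi$ inside the set of its $j$ partners, where for a growth $h$ is adjoined to this set. So it lowers the FF count of a birth by at least $j$, and does not raise that of a growth.

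Suppose first that $mD\le c^2/6$, and take $\phi_0=2mD/c^2\le1/3$. Then $\phi_0\ell\le\lfloor\ell/2\rfloor$. Also $\phi_0\ell\le m$, because $\ell\le3r$. Each eligible birth therefore exchanges $\phi_0\ell$ points on average, and
$$F(\phi_0)\le G+mD-\phi_0c^2/2=G.$$

Now suppose that $mD>c^2/6$. Since $D\le c$, we have $m>n/7$, so all growths follow (R1). In Case B, (10) forces $c>\theta>\kappa n$. Thus in both cases $n/(rc)$ and $rn/c^2$ are as small as we wish, by the choice of constants.

Take $\phi_0=1/2$, so that every exchange is performed. The expected FF count is at most $\ell/3+\ell^2/m$ for a birth and $1+s^2/m$ for a growth. Using (11) in Case B, we obtain
$$F(1/2)\le G/3+nc/r+O(rn)\le G.\qquad\square$$

We use this least solution at every top. All moves now have size $O(r)$, and (i) holds.

### 4.6 Proof of the upper bound in (a)

Fix $\pi$ with $m>0$. We verify (ii)–(iv) with $T=T(c)$.

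**Forward moves.** Their contributions $L^+$ and $H^+$ do not depend on the cycle. This is immediate for (R2) and (R3), since every moving point serves as $h$ at the same rate.

For (R1), let $X$ be the set of exchange partners, and condition on its size. A point of $X$ receives a formerly fixed successor, and so does $x$ when $s\ge2$. A moving point $i\notin X\cup\{x\}$ receives one exactly when $\pi(\tau_{h,x}(i))\in X\cup\{h\}$. This has conditional probability $(|X|+1)/(m-1)$, whichever cycle contains $i$. The same computation applies to predecessors, except that for $s=1$ only $x$ receives a formerly fixed one. For births the conditional probability is $|X|/(m-1)$.

By (5) and Lemma 4.2, $m(H^+-L^+)=mD+G-F(\phi)=mD$. Hence
$$H^+-L^+=D.\tag{14}$$

Only (R1) creates MM edges in the forward direction, and they are edges of $\tau_{h,x}\pi\tau_{h,x}$. At most three transpositions produce a given new edge. Since $m\ge n/10$, its rate is $O(S/n)$.

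**The frequency of backward exchanges.** Put
$$\xi=U(c)\max_\rho\frac{\phi(\rho)}{m(\rho)},$$
where $\rho$ ranges over the tops of those backward moves from $\pi$ in which an exchange can occur. If there are none, as happens when $c=0$, put $\xi=0$. We claim that
$$\xi\le\delta T/n.\tag{15}$$

If $\xi>0$, then $c\ge1$, and Lemma 4.2 gives $\xi\le3U(c)D(c')/c'^2$ for some $c<c'\le c+3r$. In each of the following situations, (15) follows from the choice of constants.

- In Case A we have $c'>\delta n$. By (9), $\xi\le3\theta^2/c^2\le24\kappa\delta^{-2}T/n$.
- In Case B with $c'>\theta$, (10) gives $\xi\le3(3r+\theta/r)/\theta$, while $T/n\ge\kappa/4$.
- In Case B with $c'\le\theta$, we have $T\ge c/2$, and (10) with $r\ge4$ gives
$$\xi\le\frac{3c'^2}{r\theta^2}\le\frac cn\cdot\frac6{\kappa^2}\Big(\frac1r+\frac{9r}n\Big).$$

**Backward loops and conditions (iii), (iv).** Without exchanges, (R1) does not change which points become fixed. In either direction, (R2) adds one loop, and backward it also adds one MF and one FM edge at the same cycle. It is the only source of forward loops and of backward MF and FM edges.

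By (14), $H_\Gamma=D$ unless an (R2) move starts at $\pi$. If one does, then $c\ge n/2$ and $H_\Gamma\le D+S$. So (iii) follows from (7) and (12).

Write $L^-_\Gamma$ and $H^-_\Gamma$ for the backward contributions. By (7) and (14),
$$(\theta-L_\Gamma)-(c-H_\Gamma)=U-(L^-_\Gamma-H^-_\Gamma).$$
Let $\alpha_\Gamma=u_r(c)$ if (R3) removed backward growths from $\Gamma$, and $\alpha_\Gamma=0$ otherwise. In the first situation $|\Gamma|\ge r+2$ and $c\ge n/2$, so $\alpha_\Gamma\le T/4$ by (9).

Put $\beta_\Gamma=U-\alpha_\Gamma-(L^-_\Gamma-H^-_\Gamma)$. Backward moves create no FF edges. Their total rate times step is $mU-\sum_\Gamma|\Gamma|\alpha_\Gamma$, because the flow taken from dissolutions was given to compound moves. By (5), $\sum_\Gamma|\Gamma|\beta_\Gamma=0$.

Only exchanges and (R3) contribute to $\beta_\Gamma$. A move of step $\nu$ exchanges at most $\phi\nu$ points on average. Averaging over a cycle shows that a given point is an exchanged block point at rate at most $m\xi$. Summing over all backward moves shows that it is an exchange partner at rate at most $2m\xi$.

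If backward compound moves start at $\pi$, then by (13) they and the reduced dissolutions change any loop rate by $O(m\theta^2/n^2)$. By (9), this is $O(\kappa mT/n)$. Together with (15), we get $|\beta_\Gamma|=O(\delta)mT/n$. So (iv) holds for small $\delta$.

**Backward MM edges and condition (ii).** Rule (R2) creates no MM edges. Under (R3), a given MM edge determines the arc and the cycle up to two choices. By (13), its rate is $O(\kappa^2)$.

Consider a dissolution or a backward (R1) move, and let $\rho$ be its top before relabeling. A new MM edge either has $h$ or an exchanged block point as an end, or joins $x$ to one of the neighbors of $h$ in $\rho$.

Fix the block, the edge, and whether the exchange is performed. For the edge to appear, a specified partner must take one of at most two specified values, or be adjacent in $\rho$ to another specified partner. This has probability $O(1/m(\rho))$.

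Averaging over a cycle as before, the exchanged block points therefore contribute $O(\xi)$ to the rate of the edge. A given point is $h$ or a neighbor of $h$ at rate at most $3S$, and $m(\rho)\ge n/10$ under (R1). These cases contribute $O(S/n)$.

In total, each MM edge has rate $O(S/n+\xi+\kappa^2)$. By (12) and (15), this is $O(\delta)$, so (ii) holds. Lemma 4.1 gives $k_n(\theta)=O(r)$, which proves (a). $\square$

### 4.7 Completion of the proof of (b)

By Sections 3.2 and 4.1, only the bound of five remains. Let $n\ge C(1+\theta)^2$ with $C$ large. Use the weights (8) with $s(b)=1$ for $b\le\delta n$ and $s(b)=2$ otherwise. Apply (R1) to the growths of step one, and make no other modification.

Growths of step one then have size at most five, and growths of step two have size four. Births have size at most three. No growth creates an FF edge, so the computation leading to (14) gives $H_\Gamma=D$, while $L_\Gamma=U$. Thus (i), (iii) and (iv) hold with $\alpha=\beta=0$.

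As in Section 4.6, moves of step one create a given MM edge at rate $O((\theta+\delta n)/n)$. The only other MM edges come from backward growths of step two. These create a given edge at rate at most $u_2(c)\le\theta^2/(c+1)$, and only when $c+2>\delta n$. So (ii) holds for small $\delta$ and large $C$, and Lemma 4.1 gives $k_n(\theta)\le5$. $\square$
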